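\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eqn}[1]{Eq.~(\ref{#1})}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ra}{\rightarrow}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{{\bf Scaling limits for overlapping serial tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We distribute $N\geq2s$ overlapping $s$-tuples of independent uniform random
numbers over $M=d^s$ equal bins, and let $M\ra\infty$ with no further relation
between $d$, $s$ and $N$. We determine the limit laws of the sum over the bins
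of an arbitrary function of the bin count, standardized by its Poisson moments
of order one and two. The Gaussian limit, with an explicit variance, holds if
and only if Lindeberg's condition holds for independent Poisson counts. In
particular, Good's serial statistic is asymptotically standard normal exactly
when $N^2/M\ra\infty$, and the number of missing words in Marsaglia's monkey
tests exactly when, in addition, $Me^{-N/M}\ra\infty$.
\end{abstract}

\section{Introduction}
The Lego discrepancy of $N$ points in $M$ bins is their $\chi^2$-statistic.
Van Hameren and Kleiss \cite{hk} gave a phase diagram for its distribution when
the points are independent and $N\asymp M^\alpha$. With equal bins, they found a
Gaussian law for $\alpha>\frac12$ and a Poisson law for $\alpha=\frac12$, so
that the test can be used when almost every bin is empty. For independent
points, such limits are well understood, also for other functions of the bin
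counts \cite{holst,morris,ksc,rw}.

In many tests of random number generators, however, the points are not
independent, even if the generator is perfect. They are the {\em overlapping}
$s$-tuples of one sequence, and neighbouring points share $s-1$ numbers. This is
the case in Good's serial test \cite{good}, in Marsaglia's monkey tests
\cite{mz,diehard} and in the approximate entropy test \cite{apen}. These tests
are often run with a very large number of bins.

For overlapping tuples the theory is much less complete. With $M$ fixed, it goes
back to \cite{good}; see \cite{savelov} for recent joint limit theorems. Rukhin
\cite{rukhin} treated the number of bins with a prescribed count when $s$ is
fixed, $d\ra\infty$ and $N\asymp M$. Compound Poisson laws for rare repetitions
are due to Zubkov and Mikhailov \cite{zm}. Moments of the number of empty bins
were studied in \cite{pw,rr}, and its asymptotic normality is among the problems
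left open by Rahmann and Rivals \cite{rr}. L'Ecuyer, Simard and Wegenkittl
\cite{lsw} conjectured from simulations that Good's statistic remains
asymptotically normal when $N/M$ has a finite positive limit.

In this paper we solve the limit problem for equal bins, for all ways in which
$M$ can become infinite and for every function of the counts that has a finite
variance under the Poisson law. The function may depend on $M$ and $N$, and no
smoothness is required. We will see that the Gaussian limit holds under exactly
the same condition as for independent points. The overlap only multiplies the
variance of the $n$-th Charlier component of the statistic by
\[
   \frac{1+d^{1-n}}{1-d^{1-n}} \;\;,\qquad n\geq2\;\;,
\]
where $d$ is the number of bins along one axis. We also find the limits when the
condition fails. The two questions above are answered as special cases, together
with the precise range of $N$ in which the answers hold.

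As in \cite{hk}, the calculation is organized by connected contributions. We use
several standard devices: the inductive proof of convergence of cluster
expansions \cite{dobrushin}, smoothing by the Poisson semigroup \cite{dp,roos},
and a differential equation for the characteristic function \cite{tikhomirov}.
There are two main obstacles. The counts of strongly overlapping tuples are far
from independent, and even satisfy exact linear relations. Furthermore, $s$ can
grow like $\log M$, and a necessary and sufficient condition leaves no room to
lose a factor $s$. Section 5 deals with both.

\section{The serial test as a discrepancy}
Take $N$ independent uniform numbers in $[0,1)$, indexed cyclically, and form the
$N$ points that consist of $s$ consecutive numbers. Divide $[0,1)^s$ into
$M=d^s$ equal cubes, with $d\geq2$. Equivalently, $u_1,\ldots,u_N$ are
independent uniform letters from an alphabet of size $d$, written on a circle,
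and the bins are the words of length $s$. The {\em window} at position $i$
carries the word $u_i\cdots u_{i+s-1}$. For a word $w$ of any length, $\Np_w$ is
the number of positions at which it occurs. With $\la=N/M$, the Lego discrepancy
is
\begin{equation}
   \chi^2_s \;=\; \sum_{|w|=s}\frac{(\Np_w-\la)^2}{\la} \;\;,
\end{equation}
and Good's statistic is $\chi^2_s-\chi^2_{s-1}$. Independent points correspond
to $s=1$. In the {\em open} version of the model, the $N$ windows are taken from
a row of $N+s-1$ letters. We work on the circle until Section 7.4.

Let $\Xi$ be a Poisson variable with mean $\la$. We consider statistics
$\sum_w\phi(\Np_w)$, where $\phi$ is real, not affine, and
$\E\phi(\Xi)^2<\infty$. Because $\sum_w\Np_w=N$, an affine part of $\phi$ only
contributes a constant. We therefore subtract from $\phi$ its projection on the
affine functions, and rescale. The result is a function $f$ with
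\begin{equation}
   \E f(\Xi)=\E[\Xi f(\Xi)]=0 \;\;,\qquad M\,\E f(\Xi)^2=1 \;\;,
\end{equation}
which we call {\em standard}. If $v$ is the variance of $\phi(\Xi)$ that remains
after the subtraction, then the standardized statistic is
\begin{equation}
   S \;=\; \sum_{|w|=s}f(\Np_w)
     \;=\; \frac{\sum_w\phi(\Np_w)-M\,\E\phi(\Xi)}{\sqrt{Mv}} \;\;.
\end{equation}

\section{Sequences and notation}
All limits are taken along sequences of $(d,s,N,f)$ with $M\ra\infty$ and
$N\geq2s$. Notice that $s\leq\log_2M=M^{o(1)}$. We write $C$ and $\ga$ for
large and small positive constants. A sequence is
\[
   \textrm{of {\em type I} if }\;\la\geq M^{-o(1)}\;,\qquad
   \textrm{of {\em type II} if }\;\la\leq M^{-\ga}\;\textrm{ for some }\ga>0\;.
\]
Every sequence has a subsequence of one of these types.

To treat Good's statistic, we allow several word lengths $s-j$, $0\leq j\leq J$,
with $J$ fixed. {\em Whenever $J\geq1$, we assume that $d$ is fixed.} Objects
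that belong to length $s-j$ get an index $j$, as in $M_j$, $\la_j$, $f_j$ and
$S_j$. In $\E f_j(\Xi)$, the mean of $\Xi$ is understood to be $\la_j$.

The Charlier polynomials for the mean $\la$ are defined by
\begin{equation}
   \sum_{k\geq0}P_k(n)\frac{x^k}{k!}=\Big(1+\frac{x}{\la}\Big)^ne^{-x} \;\;,
   \qquad c_k=\sqrt{\la^k/k!}\;P_k \;\;.
\label{charlier}
\end{equation}
The $c_k$ form an orthonormal basis for the Poisson law. Put
$\zeta(n)=1+|n-\la|/(1+\sqrt\la)$ and $b=\zeta(n)(\la^{-1/2}+\la^{-1})$. On the
circle $|x|=1/b$, the generating function is bounded by
$\exp(|n-\la||x|/\la+n|x|^2/2\la^2)\leq e^2$, so that
\begin{equation}
   |P_k(n)| \;\leq\; e^2k!\,\zeta(n)^k\,(\la^{-1/2}+\la^{-1})^k \;\;.
\label{charlierbound}
\end{equation}
The variable $\zeta(\Xi)$ has an exponential tail, uniformly in $\la$. Next,
let $\Xi=\Xi_0+\Xi_1$ and $\Xi'=\Xi_0+\Xi_2$ with independent Poisson summands,
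and let $\varrho$ be their correlation coefficient. Taking the expectation of a
product of two generating functions gives
\begin{equation}
   \E[c_k(\Xi)c_l(\Xi')] \;=\; \de_{k,l}\,\varrho^k \;\;.
\label{mehler}
\end{equation}

The results will be expressed in terms of
\begin{equation}
   a_n=\sqrt M\,\E[f(\Xi)c_n(\Xi)] \;\;,\qquad q_n=d^{1-n}\;\;,\qquad
   \si^2=\sum_{n\geq2}a_n^2\,\frac{1+q_n}{1-q_n} \;\;.
\label{sigma}
\end{equation}
We have $a_0=a_1=0$ and $\sum a_n^2=1$, so $1\leq\si^2\leq3$. For several
lengths we need
\begin{equation}
   \Gamma_{jj'} \;=\; \sum_{n\geq2}a_{jn}a_{j'n}\,q_n^{|j-j'|/2}
                \Big(|j-j'|+\frac{1+q_n}{1-q_n}\Big) \;\;.
\label{Gamma}
\end{equation}

Finally, $\kappa$ denotes a joint cumulant, and $H_\la(x)=x\log(x/\la)-x+\la$.
Subwords are contiguous. Two words {\em agree at shift $k$} if they have the
same letters wherever they overlap when the second starts $k$ places after the
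first. A {\em period} of a word is a shift $k\geq1$ at which it agrees with
itself.

\section{Rules for weakly overlapping words}
In this section and the next, the sequence is of type I and $M$ is large. Let
$\A$ be a family of words of a common length $\ell$, with $s-J\leq\ell\leq2s$,
and put $\mu=Nd^{-\ell}$. We give the {\em link} from $v$ to $v'$ the weight
\begin{equation}
   \rho(v,v') \;=\; \ell d^{-\ell}+\sum_{k=1}^{\ell-1}d^{-k}\,
   \one\{v,v'\textrm{ agree at shift }k\} \;\;,
\end{equation}
and write $\de=\max_{v,v'\in\A}\rho(v,v')$.

\subsection{The generating function}
\begin{lemma}\label{L1}
Let $Z(y)=\E\prod_{v\in\A}(1+y_v)^{\Np_v}$. Then
$\log Z=\mu\sum_vy_v+K$, where $K=\sum_{m\geq2}K_m$ and $K_m$ is homogeneous of
degree $m$. Furthermore:
\begin{itemize}
\item[(i)] The absolute values of the coefficients of $K_m$ add up to at most
$(\mu/\de)(100|\A|\de)^m$.
\item[(ii)] For fixed $m$, they are bounded by the corresponding coefficients of
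the sum over paths
\[
   C_m\,\mu\sum_{v_1,\ldots,v_m\in\A}
   \rho(v_1,v_2)\cdots\rho(v_{m-1},v_m)\;y_{v_1}\cdots y_{v_m} \;\;.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_i=y_v$ if the word $v\in\A$ occurs at position $i$, and $\xi_i=0$ if no
word of $\A$ does. For a set $I$ of positions, put
$Z(I)=\E\prod_{i\in I}(1+\xi_i)$. We use the Banach algebra of power series with
norm $\|\sum b_ky^k\|_R=\sum|b_k|R^{|k|}$, where $R=(100|\A|\de)^{-1}$.

A {\em chain} is a set of positions that is connected through overlaps of
windows of length $\ell$. Consider a chain of $m$ positions with successive
distances $k_1,\ldots,k_{m-1}$. If it does not close around the circle, it
carries $v_1,\ldots,v_m$ with probability $d^{-\ell-k_1-\cdots-k_{m-1}}$ when
consecutive words agree at these shifts, and with probability zero otherwise. If
it closes, then $m>N/\ell$, and the probability is larger by a factor of at most
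$d^\ell\leq2^m$. So the sum over the chains $G$ through a given position
satisfies
\begin{equation}
   \sum_{G\ni i,\,|G|=m}\Big\|\E\prod_{i'\in G}\xi_{i'}\Big\|_R
   \;\leq\; 4^m(|\A|R)^m\de^{m-1}d^{-\ell} \;=\; \frac{25^{-m}}{\de d^\ell}\;\;.
\label{chains}
\end{equation}
For $i\notin I$, we expand the product and single out the chain through $i$:
\[
   Z(I\cup\{i\})-Z(I) \;=\; \sum_{i\in G\subset I\cup\{i\}}
   \E\Big[\prod_{i'\in G}\xi_{i'}\Big]\,Z(I\setminus G^+) \;\;.
\]
Here $G^+$ consists of the at most $2\ell|G|$ positions whose windows meet one
of $G$. Put $\eta=(10\de d^\ell)^{-1}\leq(10\ell)^{-1}$. We claim that
$\|Z(I\cup\{i\})/Z(I)-1\|_R\leq\eta$. If this holds for all smaller sets, then
$\|Z(I\setminus G^+)/Z(I)\|_R\leq(1-\eta)^{-2\ell|G|}\leq2^{|G|}$, and
\eqn{chains} gives it for $I$, because $\sum_{m\geq1}(2/25)^m<1/10$. Therefore
$\|\log Z\|_R\leq2N\eta\leq\mu/\de$, which proves (i). The linear term is given
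by $\E\Np_v=\mu$.

For (ii), multiply each $\xi_i$ by a variable $t_i$. Since $Z(I)$ factorizes
over the connected components of $I$, every monomial in the $t_i$ that occurs in
$\log Z$ has a connected support. So $K_m$ is a combination, with coefficients
bounded in terms of $m$, of products of expectations over chains that have total
size $m$ and a connected union. The first chain can start at $N$ positions, and
each further one at no more than $2m\ell$. The first start thus contributes
$\mu$, and each further start contributes $2m\ell d^{-\ell}$. The latter is at
most $2m$ times the weight of the link from the end of the previous chain.
\end{proof}

\subsection{Arbitrary functions of the counts}
Let $\A$ be the disjoint union of a fixed number of families
$\A_1,\ldots,\A_p$. Let $\rho_{ab}$ be the largest weight of a link, in either
direction, between $\A_a$ and $\A_b$. We write $\E_0$ for the expectation under
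which the counts of the words in $\A$ are independent Poisson variables with
mean $\mu$, and put
\[
   B \;=\; |\A|\,(1+\mu^{-1})\log^2M \;\;.
\]

\begin{lemma}\label{L2}
Suppose that $B^2\de\leq M^{-\ga}$. Let $F_a$ be a function of the counts in
$\A_a$, bounded by a constant, and put
$D_a=\mu^{-1/2}\sum_{v\in\A_a}|\Cov_0(F_a,\Np_v)|$. For every fixed $A$, the
following bounds hold up to an additive error $\Ord(M^{-A})$:
\begin{align}
   |\E F_1-\E_0F_1| \;&\leq\; CB^2\de\;\E_0|F_1| \;\;;\tag*{rule 1}\\
   |\kappa(F_1,\ldots,F_p)| \;&\leq\; C\max_{\mathcal T}
      \prod_{\{a,b\}\in\mathcal T}(B^2\rho_{ab})\;\prod_{a=1}^p\E_0|F_a|
      \;\;;\tag*{rule 2}\\
   |\Cov(F_1,F_2)| \;&\leq\; C\rho_{12}
      \big(D_1D_2+B^4\de\;\E_0|F_1|\,\E_0|F_2|\big) \;\;.\tag*{rule 3}
\end{align}
The maximum is over the trees $\mathcal T$ with vertices $1,\ldots,p$.
\end{lemma}

\begin{proof}
We identify a finite complex measure on the count vectors with its generating
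function in the variables $1+y_v$, and use the total variation norm. Then
$\|y_v\|=2$, the Poisson law is $Q=\exp(\mu\sum_vy_v)$, and the true law is
$Qe^K$. Since the mean absolute deviation of a Poisson variable is at most its
standard deviation, $\|y_vQ^t\|\leq(t\mu)^{-1/2}$.

We first show that a Taylor polynomial of fixed degree suffices. Let $K'$ be
obtained from $K$ by deleting any set of monomials, and let
$|\tau|\leq\tau_0=(C|\A|\sqrt\de)^{-1}$. In each monomial, we smooth two of the
factors $y_v$ by $Q^{1/2k}$ each. For $C$ large, Lemma \ref{L1}(i) gives
\[
   \|K'(\tau y)\,Q^{1/k}\| \;\leq\;
   \frac{2k}{\mu}\sum_{m\geq2}\frac{\mu}{\de}\,(100|\A|\de\tau_0)^m\,2^{m-2}
   \;\leq\; \frac k6 \;\;.
\]
Hence $\|Qe^{K'(\tau y)}\|\leq\sum_k(k/6)^k/k!\leq2$. By Cauchy's inequality in
$\tau$, the part of degree $m$ of $e^{K'}$, multiplied by $Q$, has norm at most
$2\tau_0^{-m}$. As $\tau_0\geq M^{\ga/2}/C$, all terms above some fixed degree
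contribute $\Ord(M^{-A})$ together.

The measure $y^kQ$ has density $\prod_vP_{k_v}(\Np_v)$ with respect to $Q$. We
apply \eqn{charlierbound} with mean $\mu$, and separate the event that one of the
$\zeta(\Np_v)$ with $k_v>0$ exceeds $\log^2M$. For bounded $|k|$, the integral
of $F_1\cdots F_p$ against $y^kQ$ is then bounded in modulus by
\[
   Cb^{|k|}\Big(\prod_a\E_0|F_a|+M^{-A}\Big) \;\;,\qquad
   b=(\mu^{-1/2}+\mu^{-1})\log^2M \;\;.
\]
For $m\geq2$ we have $\mu(|\A|b)^m\leq C_mB^m\leq C_mB^{2(m-1)}$. So, after
summation over the words, each link in a path of Lemma \ref{L1}(ii) costs a
factor $CB^2\rho_{ab}\leq CB^2\de$, where $a$ and $b$ label the families that it
joins. Every term of $e^K-1$ has at least one link, which gives rule 1.

For a partition $\pi$ of $\{1,\ldots,p\}$, let $K_\pi$ keep those monomials of
$K$ that involve the families of a single block only. Then $Qe^{K_\pi}$ is the
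product of the marginal laws of the blocks. The cumulant is therefore the
integral of $F_1\cdots F_p$ against
\[
   Q\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;e^{K_\pi} \;\;.
\]
By M\"obius inversion, a product of monomials of $K$ survives in this sum only
if it connects all families. Its links then contain a spanning tree, which gives
rule 2. If $p=2$, the only surviving terms with a single link are the monomials
$y_vy_{v'}$ with $v\in\A_1$ and $v'\in\A_2$. Their coefficients are at most
$C\mu\rho_{12}$, and $P_1(n)=(n-\mu)/\mu$. This gives rule 3.
\end{proof}

\section{Cumulant analysis}
We now consider the words with lengths $s-J,\ldots,s$. Let $\ep_*>0$ be the
small constant chosen in Appendix A. A word is {\em bad} if it has a subword of
length at least $(1-\ep_*)s$ with a period of at most $\ep_*s$, and {\em good}
otherwise. There are at most $M^{2\ep_*+o(1)}$ bad words, and Appendix A shows
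that
\begin{equation}
   \sum_{w\;\mathrm{bad},\;|w|=s-j}|f_j(\Np_w)|\;\ra\;0
   \quad\textrm{in probability.}
\label{bad}
\end{equation}

We truncate at a level $\theta$. Either $J=0$ and $\theta$ is fixed, or
$\theta\ra0$ with $\theta\geq1/\log M$. Put
\[
   f_j^\theta=f_j\one\{|f_j|\leq\theta\}\;\;,\qquad
   X_w=f^\theta_{s-|w|}(\Np_w)\;\;,\qquad
   T_j=\sum_{w\;\mathrm{good},\;|w|=s-j}X_w \;\;.
\]
The aim of this section is the following lemma.

\begin{lemma}\label{L3}
For $r=1$ and for each fixed $r\geq3$, the $r$-th cumulant of $T_j$ is
$M_j\E f_j^\theta(\Xi)^r+o(1)$. Joint cumulants of order $r\geq3$ that involve
different $T_j$ tend to zero, and
\[
   \Cov(T_j,T_{j'}) \;=\; \Gamma_{jj'}
   +\de_{j,j'}\big(M_j\E f_j^\theta(\Xi)^2-1\big)+o(1) \;\;.
\]
\end{lemma}

A cumulant of order $r$ is a sum over $\Ord(M^r)$ tuples of words. We take
$A=r+1$ in Lemma \ref{L2}, and do not mention its additive errors again.

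\subsection{Patches}
Lemma \ref{L2} does not apply to strongly overlapping words. We will write their
counts as sums of counts of longer words, to which it does apply.

Define the {\em distance} between two words as $s$ minus the length of their
longest common subword. It satisfies the triangle inequality, because two
subwords of lengths $s-k$ and $s-k'$ of one word share at least $s-k-k'$ places.
At most $M^{\ep+o(1)}$ words lie within distance $\ep s$ of a given one.

A {\em marker} is a subword $m$ of length $s-g$ of a good word, with
$g\leq\ep_*s$. Its {\em patch} is the family of the $d^{2g}$ words $xmy$ with
$|x|=|y|=g$. A marker has no period up to $\ep_*s$, so a word $w$ of length at
most $s$ contains it at most once. If it does, then $\Np_w$ is the sum of the
counts of those words $xmy$ that extend $w$, with the two copies of $m$ aligned.
Under $\E_0$, therefore, $\Np_w$ is a Poisson variable with the correct mean.
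Two words that contain $m$ have independent counts under $\E_0$ if they disagree
when aligned along $m$. Otherwise, their counts share a Poisson summand with
mean $Nd^{-L}$, where $L$ is the length of their union.

For a bounded number of patches with the same $g$, we have
\begin{equation}
   \ell=s+g \;\;,\qquad B\leq d^{3g}M^{o(1)} \;\;.
\label{Bbound}
\end{equation}
If two words in the patches agree at a shift $k$, then so do their markers. For a
single patch, this gives $\de\leq3M^{-\ep_*}$. Now suppose that the markers come
from words at mutual distances larger than $h$, where $g<h\leq\ep_*s$. Two of
these markers can only agree at shifts with $g+|k|>h$. So the patches are
disjoint, and
\begin{equation}
   \de\;\leq\;2d^{g-h}+2s/M \;\;.
\label{debound}
\end{equation}
Finally, at most $d^{|k|}$ markers agree with a given one at shift $k$, so that
\begin{equation}
   \sum_{m_b}\rho_{ab}\;\leq\;3\ell\quad\textrm{for every marker }m_a\;.
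\label{rowsum}
\end{equation}

\subsection{The first two cumulants}
For a good word, we apply rule 1 to $\A=\{w\}$, with $\de=\rho(w,w)$. There are
$d^k$ words of a given length with period $k$, so $\sum_w\rho(w,w)\leq Cs$. Since
$\E_0|X_w|\leq CM^{-1/2}$, we get, for every fixed $r\geq1$,
\begin{equation}
   \sum_{w\;\mathrm{good},\;|w|=s-j}\E X_w^r
   \;=\; M_j\E f_j^\theta(\Xi)^r+o(1) \;\;.
\label{diagonal}
\end{equation}
This includes the statement about the mean.

Let $a^\theta_{jn}$ be the coefficients of $f_j^\theta$, defined as in
\eqn{sigma}. The truncation affects a set of Poisson probability at most
$1/(M_j\theta^2)$, and $\E c_n^4=M^{o(1)}$ by \eqn{charlierbound}. H\"older's
inequality gives, for fixed $n$,
\begin{equation}
   |a^\theta_{jn}-a_{jn}|\;\leq\;M^{-1/4+o(1)} \;\;.
\label{atheta}
\end{equation}

Put $\ep=\ep_*/10$. For two good words at a distance larger than $\ep s$, we use
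two patches with $g=J$. Then $B=M^{o(1)}$, $\de\leq CM^{-\ep}$ and
$D_a\leq C\max_j|a_{j1}^\theta|/\sqrt M\leq M^{-3/4+o(1)}$. By rule 3 and
\eqn{rowsum}, the covariances of all these pairs add up to at most
$M^{1+o(1)}(M^{-3/2}+M^{-1-\ep})\ra0$.

Each of the at most $M^{1+\ep+o(1)}$ remaining pairs has a common marker with
$g=\lfloor\ep s\rfloor$. By rule 1, replacing $\Cov$ by $\Cov_0$ costs
$M^{6\ep-\ep_*-1+o(1)}$ per pair, and $o(1)$ in total. The covariance $\Cov_0$
vanishes unless the words agree at a shift $k$ for which they overlap in at
least $s-g$ letters. There is at most one such shift, for two of them would make
the words bad, and we choose the marker inside this overlap.

For lengths $s-j$ and $s-j'$, the number of letters outside the overlap is
$e=|k|+|k+j-j'|$. The two counts have correlation $d^{-e/2}$, and there are
$\sqrt{M_jM_{j'}}\,d^{e/2}$ pairs that agree at this shift. Including the pairs
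with a bad word changes the sum of the Poisson covariances by at most
$M^{2\ep_*+\ep-1+o(1)}$. So, by \eqn{mehler}, the shift $k$ contributes
\[
   \sum_{n\geq1}a^\theta_{jn}a^\theta_{j'n}\,q_n^{e/2} \;\;.
\]
The term with $e=0$ occurs only for $j=j'$, and equals
$M_j\E f_j^\theta(\Xi)^2+o(1)$. In the others, $n=1$ contributes at most
$sM^{-1/2+o(1)}$ in total. For $n\geq2$, the sum of $q_n^{e/2}$ over the shifts
with $e\geq1$ is $\Ord(2^{-n/2})$. So we may drop $\theta$ by \eqn{atheta}, and
extend the sum to all integers $k$ at a cost $\Ord(M^{-\ep})$. The covariance in
Lemma \ref{L3} now follows from
\[
   \sum_{k\in\mathbb Z}q^{(|k|+|k+i|)/2}
   \;=\; q^{|i|/2}\Big(|i|+\frac{1+q}{1-q}\Big) \;\;.
\]

\subsection{Higher cumulants: several patches}
Fix $r\geq3$. Choose constants $\ep_i=20^i\ep_0$, $0\leq i\leq r^2$, such that
the largest one, $\bar\ep$, is sufficiently small in terms of $r$, $\ep_*$ and
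the constant $\ga$ of Appendix B. For a tuple $(w_1,\ldots,w_r)$ of good words,
one of the intervals $(\ep_is,\ep_{i+1}s]$ contains none of the mutual
distances. Take the first such $i$. Being at distance at most $\ep_is$ is then an
equivalence relation, and it divides the tuple into $p$ groups.

Every group has a common marker with $g=2\lfloor\ep_is\rfloor$: intersect, inside
one of its words, the longest subwords that this word shares with the others. By
Eqs.~(\ref{Bbound}) and (\ref{debound}), $B\leq M^{6\ep_i+o(1)}$ and
$\de\leq3M^{-18\ep_i}$, so Lemma \ref{L2} applies to the $p$ patches.

Suppose that $p\geq2$. The formula of Leonov and Shiryaev \cite{ls} writes the
joint cumulant of the $p$ products $\prod_{\mathrm{group}}X_w$ as the sum, over
the partitions of the tuple that connect all groups, of the product of the
cumulants of the blocks. One of its terms is $\kappa(X_{w_1},\ldots,X_{w_r})$. We
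solve for this term and use induction on $r$. This writes it as a bounded
combination of products of cumulants to which rule 2 applies. In each product,
every entry of the tuple is used once, and the factors together connect all
groups.

Under $\E_0$, the absolute mean of one $X_w$ is $\Ord(M^{-1/2})$, and that of a
product of two or more is $\Ord(M^{-1})$. Because $r\geq3$ and $p\geq2$, we
obtain
\[
   |\kappa(X_{w_1},\ldots,X_{w_r})| \;\leq\;
   CM^{-3/2}B^{2r}\max_{\mathcal T}\prod_{\{a,b\}\in\mathcal T}\rho_{ab}\;\;.
\]
At most $M^{2r\bar\ep+o(1)}$ tuples have given markers. We sum over the markers
with \eqn{rowsum}, starting at the leaves of the tree; the last marker gives a
factor of at most $M$. The total is at most $M^{-1/2+14r\bar\ep+o(1)}\ra0$.

\subsection{Higher cumulants: one patch}
There are at most $M^{1+r\bar\ep+o(1)}$ tuples with $p=1$. When their cumulant is
expressed in moments, every product of two or more moments is $\Ord(M^{-3/2})$
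by rule 1, and can be neglected. The tuples with $w_1=\cdots=w_r$ then give
\eqn{diagonal}. By rule 1 again, it remains to show that
\begin{equation}
   \sum\E_0|X_{w_1}\cdots X_{w_r}|\;\ra\;0 \;\;,
\label{onepatch}
\end{equation}
where the sum is over the non-constant tuples with $p=1$. There is no spare
power of $M$ here, and we have to use that exceptional counts are isolated.

If $w$ is the word in the tuple for which $|X_w|$ is largest, then
\begin{equation}
   |X_{w_1}\cdots X_{w_r}| \;\leq\; CX_w^2\prod_{w'\neq w}|X_{w'}|^{1/r} \;\;,
\label{largest}
\end{equation}
with the product over the other distinct words. Indeed, bound each of the other
$r-1$ factors $|X|$ by $|X_w|^{1/(r-1)}|X|^{(r-2)/(r-1)}$, and use
$|X|\leq\theta$. We sum the right-hand side over all choices of $w$.

Let $H$ be the function $H_{\la_j}$ for the length of $w$. The event
$H(\Np_w)>1.1\log M$ has Poisson probability at most $2M^{-1.1}$, so its total
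contribution vanishes. For the other values $n$ of $\Np_w$ we claim that
$\E_0[X_{w'}^2\,|\,\Np_w=n]\leq\omega(w,w')$, with
\begin{equation}
   \Omega \;=\; \max_w\sum_{w'}\omega(w,w')^{1/2r}\;\ra\;0 \;\;.
\label{Omega}
\end{equation}
Here $w'\neq w$ runs over the words within distance $\bar\ep s$ of $w$. There are
three cases, according to the alignment along the marker, and $\omega$ is the
sum of the bounds over the possible alignments.
\begin{itemize}
\item If the words disagree, the counts are independent, and the bound is $C/M$.
\item Suppose that they agree, that neither contains the other, and that $w'$ has
$k\geq1$ letters outside $w$. Appendix B gives the bound
$M^{-\ga}+o(1)\,d^{-4rk}$, and there are at most $Cd^k$ such words $w'$.
\item If one contains the other, then $J\geq1$. There are $\Ord(1)$ such words,
and the bound is $\theta^2\ra0$.
\end{ititemize}
So $\Omega\leq M^{\bar\ep-\ga/2r+o(1)}+o(1)\sum_kd^{-k}+o(1)$, which proves
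\eqn{Omega}. We now condition on $\Np_w$ in \eqn{largest} and apply H\"older's
inequality. Up to $o(1)$, the sum in \eqn{onepatch} is at most
$C(\Omega+\cdots+\Omega^{r-1})\sum_w\E_0X_w^2\ra0$. This completes the proof of
Lemma \ref{L3}.

\section{The limits}
We state the results here, and derive them in the next section. They hold for
the circular and for the open model, for arbitrary standard functions, whenever
$M\ra\infty$ and $N\geq2s$. Put $\Psi(x)=e^{ix}-1-ix$.

\begin{theorem}\label{T1}
For every real $t$, $\E e^{itS}=e^{\psi(t)}+o(1)$. For sequences of type I,
\begin{equation}
   \psi(t) \;=\; -\tfrac12(\si^2-1)t^2+M\,\E\,\Psi\big(tf(\Xi)\big) \;\;.
\label{psiI}
\end{equation}
For sequences of type II, with $\nu_n=M\la^n/n!$,
\begin{equation}
   \psi(t) \;=\; \sum_{n\geq2}\nu_n(1-q_n)^2\sum_{l\geq1}q_n^{\,l-1}\,
   \Psi\big(t\,l f(n)\big) \;\;.
\label{psiII}
\end{equation}
\end{theorem}

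In particular, $S$ is tight and all its limit laws are infinitely divisible. In
type I, the overlap adds an independent Gaussian term and leaves the jumps
unchanged. In type II, the bins with $n$ points come in runs of geometrically
distributed length. If $N\asymp M^\alpha$ with $\alpha<1$, each $\nu_n$ tends to
zero or to infinity, except at the {\em critical values}
\[
   \alpha \;=\; 1-\tfrac1n \;=\; \tfrac12,\;\tfrac23,\;\tfrac34,\;\ldots\;\;.
\]
Away from these values, all limits with $\alpha<1$ are Gaussian, possibly
degenerate. The criterion for the Gaussian limit with the full variance makes no
reference to the type, or to the overlap.

\begin{theorem}\label{T2}
The variable $S/\si$ converges to the standard normal law if and only if
\begin{equation}
   M\,\E\big[f(\Xi)^2\,\one\{|f(\Xi)|>\ep\}\big]\;\ra\;0
   \quad\textrm{for every }\ep>0\;.
\label{lindeberg}
\end{equation}
\end{theorem}

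\begin{theorem}\label{T3}
Let $d$ and $J$ be fixed, and let each of $f_0,\ldots,f_J$ satisfy
\eqn{lindeberg}. Then, for all real $t_0,\ldots,t_J$,
\[
   \E\exp\Big(i\sum_jt_jS_j\Big)
   \;=\;\exp\Big(-\tfrac12\sum_{j,j'}\Gamma_{jj'}t_jt_{j'}\Big)+o(1)\;\;.
\]
\end{theorem}

The first application is the phase diagram of the Lego discrepancy.

\begin{corollary}\label{C1}
Let $S=(\chi_s^2-M)/\sqrt{2M}$, and suppose that $1/d\ra q$ and
$N^2/2M\ra\nu\in[0,\infty]$. The limit law of $S$ is as follows.
\begin{center}
\begin{tabular}{c|l}
$\nu=0$ & the point mass at zero\\[3pt]
$0<\nu<\infty$ & compound Poisson, with
  $\displaystyle\psi(t)=\nu\,\frac{(1-q)(e^{it/\sqrt\nu}-1)}{1-qe^{it/\sqrt\nu}}
   -it\sqrt\nu$\\[10pt]
$\nu=\infty$ & centred Gaussian, with variance $(1+q)/(1-q)$
\end{tabular}
\end{center}
Furthermore, for any sequence, Good's statistic in the form
\begin{equation}
   \frac{\chi^2_s-\chi^2_{s-1}-(M-M/d)}{\sqrt{2(M-M/d)}}
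\label{goodstat}
\end{equation}
converges to the standard normal law if and only if $N^2/M\ra\infty$.
\end{corollary}

The middle law is of the kind found in \cite{zm}, and for $q=0$ it is the Poisson
limit of \cite{hk}. The last statement contains the conjecture of \cite{lsw}. It
says that Good's calibration, which was derived for full bins, stays valid down
to the scale $N\asymp\sqrt M$, and not at that scale.

\begin{corollary}\label{C2}
Let $\mu_0$ be the number of missing words of length $s$, and put
\begin{equation}
   V \;=\; Me^{-2\la}\sum_{n\geq2}\frac{\la^n}{n!}\,
           \frac{1+d^{1-n}}{1-d^{1-n}} \;\;.
\label{monkey}
\end{equation}
Then $(\mu_0-Me^{-\la})/\sqrt V$ converges to the standard normal law if and
only if $N^2/M\ra\infty$ and $Me^{-\la}\ra\infty$. If $N\asymp M$, the exact mean
and variance of $\mu_0$ may be used instead.
\end{corollary}

The four monkey tests of \cite{diehard} have $M=2^{20}$ and $\la=2$. Their
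standard deviations, three of which were found by simulation, compare with
\eqn{monkey} as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & OPSO & OQSO & DNA & bitstream\\\hline
$d$ & 1024 & 32 & 4 & 2\\
value in \cite{diehard} & 290 & 295 & 339 & 428\\
$\sqrt V$ & 290.5 & 294.7 & 337.3 & 427.4
\end{tabular}
\end{center}

The approximate entropy test uses $G_s=2\sum_w\Np_w\log(\Np_w/\la)$ in the place
of $\chi_s^2$. Its usual calibration needs far more points.

\begin{corollary}\label{C3}
Let $d$ be fixed and $\la\ra\infty$. With $G_s-G_{s-1}$ in the place of
$\chi^2_s-\chi^2_{s-1}$, the variable (\ref{goodstat}) converges to the standard
normal law if and only if $N/M^{3/2}\ra\infty$.
\end{corollary}

\section{Derivation of the limits}
We are free to pass to subsequences, and so we can treat the two types
separately.

\subsection{Type I}
Let $J=0$ and fix $\theta$. By Lemma \ref{L3}, the cumulants of $T_0$ differ by
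$o(1)$ from those of the law with characteristic exponent
\[
   \psi_\theta(t) \;=\; -\tfrac12(\si^2-1)t^2
   +M\,\E\big[e^{itf^\theta(\Xi)}-1\big] \;\;.
\]
The latter are bounded in modulus by $1/\theta$ for $r=1$, by $3$ for $r=2$ and
by $\theta^{r-2}$ for $r\geq3$. So every subsequential limit is determined by its
moments, and $\E e^{itT_0}=e^{\psi_\theta(t)}+o(1)$.

By rule 1, the probability that $|f(\Np_w)|>\theta$ for some good word is at
most $2M\,\Pb[|f(\Xi)|>\theta]+o(1)\leq2\theta^{-2}+o(1)$. Also
$|\psi_\theta-\psi|\leq2\theta^{-2}$. Using \eqn{bad} and letting
$\theta\ra\infty$, we obtain \eqn{psiI}.

For Theorem \ref{T3}, let $\theta\ra0$ so slowly that
$M_j\E[f_j^2\one\{|f_j|>\theta\}]=o(\theta^2)$ for every $j$. The same bound
shows that $S_j-T_j\ra0$ in probability. By Lemma \ref{L3}, the covariances of
the $T_j$ are $\Gamma_{jj'}+o(1)$, and all other cumulants tend to zero.

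\subsection{Type II}
Fix $r\geq2$ such that $M\la^{r+1}\ra0$. For $n\leq r$, Newton's formula gives
$f(n)=\sum_{k\leq r}\beta_k\binom nk$, where $\beta_k$ is the $k$-th difference
of $f$ at zero. Since $\sum_k\nu_kf(k)^2=e^\la$ and $\nu_{k+1}\leq\la\nu_k$,
\begin{equation}
   \beta_k\sqrt{\nu_k}\;=\;f(k)\sqrt{\nu_k}+o(1)\;=\;a_k+o(1)
\label{newton}
\end{equation}
for every fixed $k$. The second equality holds because
$c_k(k)\sqrt{\Pb[\Xi=k]}\ra1$ by \eqn{charlier}, so that $c_k$ approaches the
normalized indicator of $k$ in mean square.

Any two windows carry the same word with probability $1/M$. Indeed, for
$N\geq2s$, the $s$ equations between letters form a graph without cycles. We call
a set of positions {\em separated} if its mutual distances exceed $10s$. With
probability $1-\Ord(s\la)-\Ord(\nu_{r+1})$, equal words occur only at separated
positions, and no word occurs more than $r$ times.

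Let $Y_k$ be the number of separated $k$-sets whose windows all {\em match}, that
is, carry the same word. Then $\E Y_k=\nu_k(1+\Ord(s/N))$, so
$\beta_k(\E Y_k-\nu_k)=\Ord(s/\sqrt M)$ for $k\geq2$. The polynomial
$\sum_{k\leq r}\beta_k\binom nk$ differs from $f$ only for $n>r$, so
$\sum_{k\leq r}\beta_k\nu_k=\Ord(\sqrt{\nu_{r+1}})$ by the Cauchy--Schwarz
inequality. Its terms with $k\leq1$ contribute exactly
$\beta_0\nu_0+\beta_1\nu_1$ to $S$. All of this applies to each length.
Therefore $\sum_jt_jS_j$ differs by $o(1)$, in probability, from
\[
   U \;=\; \sum_{j=0}^J\sum_{k=2}^r\beta_{jk}(Y_{jk}-\E Y_{jk}) \;\;,
\]
where we have absorbed $t_j$ in $\beta_{jk}$.

The characteristic function $\varphi$ of $U$ satisfies
\begin{equation}
   \varphi'(t) \;=\; i\sum_{j,k}\beta_{jk}\sum_{|I|=k}\Pb[E_I]\,
   \big(\E[e^{itU}|E_I]-\varphi(t)\big) \;\;,
\label{ode0}
\end{equation}
where $E_I$ is the event that the separated set $I$ matches at length $s-j$. We
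call a position {\em near} if it is within distance $2s$ of $I$. Let $U^\circ$
be $U$ without the indicators of the sets that contain a near position. It is
independent of the letters in the intervals $[i-s,i+2s]$, $i\in I$.

We estimate the omitted terms in the mean. An expected number $x$ of matching
sets of size $k'$ changes \eqn{ode0} by at most $C|t|\la^{(k-k')/2}x$. Without
the conditioning, $x\leq Cs\la^{k'-1}$, and the change is $\Ord(s\la)$.

Given $E_I$, consider the sets with exactly $m\geq1$ near positions. By
separation, $m\leq\min(k,k')$. Each of their other windows is disjoint from the
windows of $I$ and from the rest of the set, so $x\leq Cs^m\la^{k'-m}$. The
change is $\Ord(s^r\sqrt\la)$, unless $m=k=k'$.

In that case, the set is obtained by shifting each element of $I$. Suppose that
two of the shifts differ. The equations for these two elements, from $I$ and from
the shifted set, form two matchings of letters with different displacements.
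Their union has no cycle, so the conditional probability of a match is
$\Ord(1/M)$. The same bound holds if all shifts are equal but the new windows
are disjoint from the old ones.

Only the overlapping translates of $I$ remain. Their number of matches is
independent of $U^\circ$. The match at $I$ extends by one further letter, on
either side, with probability $q_k$ at every step. Up to a mean error
$\Ord(s/M)$, the number of matching translates at length $s-j'$ is therefore
$(L_k+j'-j)_+$, where
\[
   \Pb[L_k=l]\;=\;l\,(1-q_k)^2q_k^{\,l-1}\;\;,\qquad l\geq1\;\;.
\]
We conclude that, uniformly for bounded $t$,
\begin{equation}
   \varphi'(t) \;=\; i\varphi(t)\sum_{j,k}\beta_{jk}\nu_{jk}\;
   \E\Big[\exp\Big(it\sum_{j'}\beta_{j'k}(L_k+j'-j)_+\Big)-1\Big]+o(1)\;\;.
\label{ode}
\end{equation}

The coefficient of $\varphi$ is $\Ord(|t|)$, and it is a Lipschitz function of
the bounded numbers $\beta_{jk}\sqrt{\nu_{jk}}$. For $J=0$, we may thus replace
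$\beta_k$ by $f(k)$, and integration gives the terms with $n\leq r$ of
\eqn{psiII}. The other terms add up to at most
$2|t|\sum_{n>r}\nu_n|f(n)|\ra0$. This proves Theorem \ref{T1}.

Under the assumptions of Theorem \ref{T3}, we can pass to a subsequence on which,
for every $j$ and $k$, either $\beta_{jk}\sqrt{\nu_{jk}}\ra0$ or
$\beta_{jk}\ra0$. We drop the coefficients of the first kind from \eqn{ode}, and
linearize in the others. For $m\geq0$,
\[
   \E(L_k+m)=m+\frac{1+q_k}{1-q_k}\;,\qquad
   \E(L_k-m)_+=q_k^m\,\E(L_k+m)\;,\qquad
   \nu_{jk}=q_k^m\,\nu_{j+m,k}\;.
\]
With \eqn{newton}, this turns \eqn{ode} into
$\varphi'=-t\varphi\sum\Gamma_{jj'}t_jt_{j'}+o(1)$, and proves Theorem \ref{T3}.

\subsection{The criterion}
For both types, we can write
\[
   \psi(t)+\tfrac12\si^2t^2 \;=\;
   \int\big(\Psi(tx)+\tfrac12t^2x^2\big)\,\Pi(dx)+o(1) \;\;.
\]
In type I, $\Pi$ is $M$ times the law of $f(\Xi)$. In type II, it gives mass
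$\nu_n(1-q_n)^2q_n^{l-1}$ to $lf(n)$ for $n\geq2$, $l\geq1$. Its second moment is
then $\si^2+o(1)$, by \eqn{newton}, $\sum\nu_nf(n)^2=e^\la$ and
$q_n\leq2^{1-n}$.

The real part of the integrand is non-negative, and for $t\neq0$ it is at least
$\ga x^2$ on $|x|>\ep$. Its modulus is at most $C\min(x^2,|x|^3)$. So the
integral tends to zero for all $t$ if and only if
$\int_{|x|>\ep}x^2\,\Pi(dx)\ra0$ for all $\ep>0$. In type I, this is
\eqn{lindeberg}. In type II, the values $n=0,1$ contribute $o(1)$ to
\eqn{lindeberg}, by \eqn{newton}. The two conditions are again equivalent,
because the terms with $l=1$ have weight at least $\nu_n/4$, and
$\sum_ll^2q_n^{l-1}$ converges uniformly. Passing to subsequences on which $\si$
converges, we obtain Theorem \ref{T2}.

\subsection{The open model}
We couple the two models through the letters $u_1,\ldots,u_N$. At each length,
only the last $s-1$ windows can differ. In type II, with probability
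$1-\Ord(s\la)$, none of them matches another window of its own model. The counts
of the two models are then permutations of each other.

In type I, let $w$ be the word in one of these windows, in either model. It is
uniformly distributed, so all these $\Ord(s)$ words are good with probability
tending to one. Resample the first and last $s$ letters of the circle, and let
$\Np'$ denote the new counts, which are independent of $w$. Occurrences of a good
word are more than $\ep_*s$ apart, so in either model its count differs from
$\Np'_w$ by at most a constant. For bounded $i$, $n+i\geq0$ and
$\zeta(n)\leq\log^2M$, we have $\Pb[\Xi=n]\leq M^{o(1)}\Pb[\Xi=n+i]$. By rule 1,
with $f$ extended by zero,
\[
   \E\min\big(1,|f(\Np'_w+i)|\big)\;\leq\;M^{-1/2+o(1)}
\]
for every good $w$. So the statistics of the two models differ by $o(1)$ in
probability, and all three theorems carry over.

\subsection{The corollaries}
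For the Lego discrepancy, $(n-\la)^2/\la=\sqrt2\,c_2(n)+n/\la$, so
$f=c_2/\sqrt M$ and $\si^2=(d+1)/(d-1)$. As $\E c_2^4\leq C(1+\la^{-2})$, we
have $M\E f^4\leq C(1/M+M/N^2)$, and \eqn{lindeberg} holds if $\nu=\infty$. If
$\nu<\infty$, only $n=2$ can survive in \eqn{psiII}, and
$f(2)\sqrt{\nu_2}\ra1$. This gives the table in Corollary \ref{C1}.

For Good's statistic, we may assume that $d$ is fixed or tends to infinity. In
the second case, $(\chi^2_{s-1}-M/d)/\sqrt M\ra0$ in probability. This follows
from tightness at length $s-1$ if $s\geq2$, and from $\chi_0^2=0$ if $s=1$. The
table then decides the matter. If $d$ is fixed and $N^2/M\ra\infty$, Theorem
\ref{T3} gives a Gaussian limit with variance
\[
   2M\si^2+\frac{2M}{d}\,\si^2-\frac{4M}{d}(1+\si^2)\;=\;2(M-M/d)\;\;.
\]
If $d$ is fixed and $N^2/M$ is bounded, the variable (\ref{goodstat}) lives on a
lattice with spacing at least $\ga\sqrt M/N$, and cannot have a continuous limit.

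For $\phi(n)=\one\{n=0\}$, \eqn{charlier} gives
$(\E[\phi c_n])^2=e^{-2\la}\la^n/n!$, so $V=Mv\si^2$. Since
$v\asymp\min(\la^2,e^{-\la})$, the condition of Corollary \ref{C2} means that
$V\ra\infty$. It is necessary because $\mu_0$ is an integer. It is sufficient
because $\phi(n)-e^{-\la}(1+\la-n)$ has a fourth moment of at most
$C\min(\la^2,e^{-\la})$, so that $M\E f^4\leq C/V$. If $N\asymp M$, then
$|f(n)|\leq C(1+n)/\sqrt M$, and all counts have a bounded exponential moment by
\eqn{oneword} below. Hence $S-T_0\ra0$ in mean square, with $\theta=1$, and Lemma
\ref{L3} gives $\E S\ra0$ and $\E S^2=\si^2+o(1)$. The values of $\mu_0$ in the
two models differ by at most $s$.

Finally, $G_s=2\sum_wH_\la(\Np_w)$, and $0\leq H_\la(n)\leq(n-\la)^2/\la$. For
$\la\ra\infty$, Taylor's formula shows that $2H_\la(\Xi)-(\Xi-\la)^2/\la\ra0$ in
$L^4$, and that $2\E H_\la(\Xi)=1+(1+o(1))/6\la$. By Theorem \ref{T3},
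$G_s-G_{s-1}$ is asymptotically Gaussian with variance $2(M-M/d)$, around the
value
\[
   M-\frac Md+(1+o(1))\,\frac{(1-d^{-2})M^2}{6N} \;\;.
\]
The last term is $o(\sqrt M)$ exactly when $N/M^{3/2}\ra\infty$, which proves
Corollary \ref{C3}.

\section{Conclusions}
We have determined the limit laws of standardized sums of a function of the bin
counts, for overlapping tuples of uniform random numbers in equal bins, when the
number of bins becomes infinite. They are given by Eqs.~(\ref{psiI}) and
(\ref{psiII}). The Gaussian limit holds under the same condition as for
independent points, with the variance of \eqn{sigma}. For the serial test, the
monkey tests and the approximate entropy test, Corollaries \ref{C1}--\ref{C3}
give the ranges of validity. We have not estimated the rate of convergence, and
we have not treated unequal bins.

\section*{Appendix A}
We prove \eqn{bad}, for a sequence of type I and one word length. We start with
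an inequality that Appendix B also uses. By Stirling's formula,
$\Pb[\Xi=n]\geq\ga e^{-H_\la(n)}/\sqrt{1+n}$, and $n\leq C(\la+\log M)$ if
$H_\la(n)\leq\log M$. Let $Y$ be a random non-negative integer with
$\max_n\Pb[Y=n]\leq M^{o(1)}/\sqrt{1+\la}$, and let $\E f(\Xi)^2\leq C/M$. Then,
for $0<a<1$,
\begin{equation}
   \E\big[f(Y)^2\,\one\{H_\la(Y)\leq a\log M\}\big]\;\leq\;M^{a-1+o(1)}\;\;.
\label{bulk}
\end{equation}

This applies to $Y=\Np_w$, for any word. To see this, choose
$\lfloor N/2s\rfloor$ blocks of $s$ letters, separated by gaps of at least $s$
letters, and condition on the gaps. The numbers $Y_i$ of occurrences of $w$ that
meet the various blocks are then independent, and each is positive with
probability at least $1/M$. By Markov's inequality, $Y_i$ vanishes with
conditional probability at least $\frac12$, except on an event of probability
$\Ord(s/M)$ that depends on the two adjacent gaps. By Chebyshev's inequality, at
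least half of the blocks avoid these events, with probability $1-\Ord(s/N)$. The
Kolmogorov--Rogozin inequality \cite{rogozin} for independent integer variables,
\[
   \max_n\Pb\Big[\sum_iY_i=n\Big]\;\leq\;
   C\Big(\sum_i\big(1-\max_n\Pb[Y_i=n]\big)\Big)^{-1/2} \;\;,
\]
now gives $\max_n\Pb[\Np_w=n]\leq C\sqrt{s/\la}$.

By \eqn{bulk}, the bad words with $H_\la(\Np_w)\leq\frac12\log M$ contribute at
most $M^{2\ep_*-1/4+o(1)}$ to the mean of the sum in \eqn{bad}. It remains to
show that, with probability tending to one, there are no other bad words. Lemma
\ref{L1}(i), with $\de=\rho(w,w)\leq2$, gives
\begin{equation}
   \big|\log\E(1+y)^{\Np_w}-\la y\big|\;\leq\;C\la\de y^2\;\leq\;\la|y|
   \qquad\textrm{for }|y|\leq\ga/\de\;,\;y>-1\;,
\label{oneword}
\end{equation}
with absolute constants. Let $x$ be a solution of $H_\la(x)=\frac12\log M$. We
bound the probability that $\Np_w$ lies beyond $x$, as seen from $\la$, by
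$(1+y)^{-x}\E(1+y)^{\Np_w}$.

If $x\leq8\la$, we take for $y$ a small absolute multiple of $(x-\la)/\la$. The
bound becomes $\exp(-\ga(x-\la)^2/\la)\leq M^{-\ga/2}$.

If $x>8\la$, we take $y=\min(x/4\la,\ga/\de)$. By concavity of the logarithm, the
bound is at most $e^{2\la y}(1+y)^{-x}\leq(1+y)^{-x/2}$. For $y=x/4\la$, this is
at most $M^{-1/8}$, because $1+x/4\la\geq\sqrt{x/\la}$. For the other value of
$y$, notice that $x\ra\infty$, since $x\log(x/\la)\geq\frac12\log M$ and the
sequence is of type I. At most $d^k$ words have least period $k$, and for them
$\de\leq2d^{-k}+Cs/M$. So
\[
   \sum_w(1+\ga/\de)^{-x/2}\;\leq\;
   \sum_{k\geq1}d^k(1+\ga d^k/4)^{-x/2}+M(\ga M/2Cs)^{-x/2}\;\ra\;0\;\;.
\]
The other two bounds are fixed negative powers of $M$. We choose
$\ep_*\leq1/20$ so small that their sum over the bad words also tends to zero.

\section*{Appendix B}
We prove the bound used in Section 5.4, for a sequence of type I. Let
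$\Xi=\Xi_0+\Xi_1$ and $\Xi'=\Xi_0+\Xi_2$, with independent Poisson summands. Let
their means $\mu$ and $\mu'$ lie in $[\la,d^J\la]$, and suppose that
$\E\Xi_0=\varrho\mu\leq\frac12\min(\mu,\mu')$. Let $f$ be bounded by a constant,
with $\E f(\Xi')^2\leq C/M$. We claim that, for every fixed $A$,
\begin{equation}
   \E[f(\Xi')^2\,|\,\Xi=n]\;\leq\;M^{-\ga}+o(1)\,\varrho^A
   \qquad\textrm{if }H_\mu(n)\leq1.1\log M\;,
\label{isolated}
\end{equation}
uniformly in $n$ and $\varrho$. The constant $\ga$ depends only on $d^J$. In
Section 5.4, $\varrho=d^{-k}$.

Given $\Xi=n$, the variable $\Xi'$ is the sum of a binomial variable with
parameters $n$, $\varrho$ and an independent Poisson variable with mean at least
$\mu'/2$. By \eqn{bulk}, the interval $I=\{H_{\mu'}\leq0.9\log M\}$ contributes
at most $M^{-0.1+o(1)}$. We have to bound the conditional probability $P$ that
$\Xi'\notin I$.

The conditional mean is $m=\mu'+\varrho(n-\mu)$. Since $H_\mu(n)$ is convex and
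homogeneous in the pair $(\mu,n)$, we have
$H_{\mu'}(m)\leq\varrho H_\mu(n)\leq0.55\log M$. The conditional moment
generating function is dominated by that of a Poisson variable with mean $m$, so
the probability of lying beyond a point $z$ is at most
$e^{-H_m(z)}\leq e^{-(\sqrt z-\sqrt m)^2}$. Let $x$ be the upper endpoint of
$I$. On $I$,
\[
   \bigg(\frac{d\sqrt{H_{\mu'}(z)}}{d\sqrt z}\bigg)^2
   \;=\;\frac{z\log^2(z/\mu')}{H_{\mu'}(z)}
   \;\leq\;C\big(1+\log(x/\mu')\big) \;\;.
\]
Applying this between $m$ and either endpoint, we find
\begin{equation}
   P\;\leq\;2\exp\Big(-\frac{\ga\log M}{1+\log(x/\mu')}\Big) \;\;.
\label{crude}
\end{equation}

Let $D$ be a large constant, depending on $d^J$. If $x\leq D\mu'$, then
\eqn{crude} is a fixed negative power of $M$. In every case it is $o(1)$, because
$\log(x/\mu')=o(\log M)$ in type I, and this suffices if $\varrho\geq1/200$.

There remains the case $x>D\mu'$ and $\varrho<1/200$. Then $I=[0,x]$ and
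$x\ra\infty$. Also $H_\mu(2x)\geq1.5H_{\mu'}(x)>1.1\log M$, so $n\leq2x$ and
$m\leq\mu'+2\varrho x$. Therefore
\[
   P\;\leq\;\Big(\frac{em}{x}\Big)^x
   \;\leq\;\Big(\frac{2e\mu'}{x}\Big)^x+(4e\varrho)^x
   \;\leq\;e^{-H_{\mu'}(x)/2}+\varrho^{x/2} \;\;,
\]
which proves \eqn{isolated}.

\end{document}
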